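# Optimal Learning Dynamics in a Restless Multiarmed Bandit Game with Concave Copying

Claude

*Autonomous unpublished manuscript*

**Abstract.** Copying becomes easier as more individuals know the right answer. We study the restless multiarmed bandit game of Nakayama, Nakamura, Hisakado and Mori when the success probability of copying is an arbitrary increasing concave function of the number of informed agents. Those authors proved that the best response dynamics converges when one informed agent is as useful as many. They could examine proportional copying only by simulation. We prove that, for every concave rule, every number $N$ of agents and all parameter values, the Nash equilibrium is unique and every best response trajectory is within $(N-1)e^{-t/8}$ of it at time $t$. The discrete dynamics converges for learning rates up to $1/N$, which is the optimal order. Concavity cannot be dropped: a power-law rule gives a unique equilibrium for all $N$ and all parameters exactly when its exponent is at most one.

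## 1. Introduction

In a system of learning agents, each agent changes the environment to which the others adapt. Social learning is a basic example. Copying spares an agent a difficult search, but it works only if somebody else keeps searching [1,2].

Mori, Nakayama and Hisakado [3] modeled this conflict by a restless multiarmed bandit (rMAB). With a single good arm, the resulting game has a unique Nash equilibrium [4]. Nakayama, Nakamura, Hisakado and Mori [5] proved that the best response dynamics reaches it from every initial point. Their proof concerns the *all-or-nothing rule*, under which copying succeeds with a fixed probability as soon as one agent is informed. An agent's fitness then depends on the others only through their mean strategy. They also proposed the *proportional rule*, under which success is proportional to the number of informed agents, but regarded it as analytically unsolvable.

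The closest general results are due to Ghosh [6]. For aggregative games, in which a best response depends only on the sum of the other strategies, he proves convergence when the slopes of the best responses lie in $[-1,1/(N-2)]$, even with unequal speeds. This covers the all-or-nothing rule. Without an aggregate, his criterion for a uniform slope bound requires slopes of absolute value at most $1/(N-2)$. He also shows that even strongly monotone games can have attracting cycles. Our games are in general not aggregative, and slopes of $-1/2$ occur among them for every $N$.

In this study, we extend the Nash convergence theorem of [5] to every concave copying rule, with a rate independent of the rule and the parameters. We also enlarge the admissible learning rate from order $N^{-3}$ to $1/N$. The main work is a pair of inequalities for the underlying Markov chain, which replace the explicit best response formula of [5]. Treating asymmetric and symmetric equilibria separately follows Hefti [7]. One intermediate inequality is a counterpart of a result of Liggett [8] on spin systems.

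Section 2 defines the model, and section 3 determines its Nash equilibrium. Section 4 proves convergence and shows what fails without concavity. Section 5 lists the remaining questions. The two inequalities are proved in the Appendix.

## 2. Model

There are $N\ge2$ agents and one good arm. An agent who knows this arm is called *informed*. In each turn, one agent $n$ is selected uniformly at random. If informed, he collects payoff 1. Otherwise, he copies with probability $r_n$ and searches with probability $1-r_n$. A search succeeds with probability $q_I\in(0,1]$. A copy succeeds with probability $c_k$, where $k$ is the number of informed agents. At the end of the turn, with probability $q_C/N\in(0,1)$, the good arm is replaced and everybody becomes uninformed. The strategy space is $J=[0,1]^N$.

We assume $0=c_0\le c_1\le\dots\le c_{N-1}\le1$. Except in section 4.3, we also assume that the rule is *concave*:
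$$c_{k+1}-c_k\le c_k-c_{k-1},\qquad 1\le k\le N-2. \tag{1}$$
For example, the power law
$$c_k=q_O(k/N)^\theta\quad(k\ge1),\qquad 0<q_O\le1, \tag{2}$$
is concave for $0\le\theta\le1$. It is the all-or-nothing rule for $\theta=0$ and the proportional rule for $\theta=1$. Consulting $p$ randomly drawn agents gives another concave rule, $c_k=q_O\{1-(1-k/N)^p\}$. The words "increasing" and "decreasing" are used in the weak sense.

**Mathematical Formulation.** A selected uninformed agent $j$ succeeds with probability
$$\lambda_j(k)=q_I+r_jd_k,\qquad d_k=c_k-q_I. \tag{3}$$
Let $Q$ be the generator of the process in which each uninformed agent $j$ becomes informed at rate $\lambda_j$. The action part of a turn has transition matrix $1+Q/N$.

**Steady State.** Because every turn may reset the system, its distribution converges to a unique stationary distribution $P$. If $e_\emptyset$ is the point mass at the state with no informed agent, then
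$$P=\frac{q_C}{N}e_\emptyset+\Big(1-\frac{q_C}N\Big)P\Big(1+\frac QN\Big).$$
Equivalently,
$$P(a-Q)=a\,e_\emptyset,\qquad a=\frac{q_C}{1-q_C/N}. \tag{4}$$
The parameter $a$ can take any positive value.

## 3. Nash Equilibrium

**Fitness Function.** As in [4,5], the fitness $w_n$ is the stationary probability that agent $n$ is informed. Fix $n$ and write $x=r_n$. The indices $j,m$ range over the other agents, and $X$ denotes the set of those who are informed. We regard $c,d,\lambda_j$ as functions of $X$ through $k=|X|$, and also as multiplication operators. For a function $F(X)$, put
$$F^j(X)=F(X\cup j),\qquad \Delta_jF=F-F^j.$$
Define
$$\mathcal L=a+\lambda_n+\sum_j\lambda_j\Delta_j,\qquad R(X)=a+\lambda_n(X)+\sum_{j\notin X}\lambda_j(X). \tag{5}$$
The matrix $\mathcal L$ is triangular, with diagonal $R>0$ and nonpositive off-diagonal entries. Hence $G=\mathcal L^{-1}$ has nonnegative entries. Let $u=G1>0$. Applying (4) to the function that equals $u$ when $n$ is uninformed and $0$ otherwise, we obtain
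$$w_n=1-aU,\qquad U=u(\emptyset). \tag{6}$$

Let $X_t$ be the process of the other agents when $n$ is kept uninformed, with $X_0=\emptyset$. Set
$$D_t=\int_0^td(X_s)\,ds,\qquad \langle Z\rangle=E\int_0^\infty e^{-(a+q_I)t-xD_t}Z_t\,dt.$$
The Feynman–Kac formula reads $(GF)(\emptyset)=\langle F\rangle$, where $F$ is evaluated at $X_t$. The law of $X_t$ does not depend on $x$, and $\partial_xG=-GdG$. Therefore
$$\langle DF\rangle=(GdGF)(\emptyset),\qquad \langle D^2F\rangle=2(GdGdGF)(\emptyset). \tag{7}$$
With subscripts $x$ and $m$ on $U$ denoting derivatives in $x$ and $r_m$, we have
$$U_x=-\langle D\rangle,\qquad U_{xx}=\langle D^2\rangle>0. \tag{8}$$
Thus $w_n$ is strictly concave in $r_n$.

If all the other agents use the same strategy $r$, then $|X_t|$ is a pure birth process. Write $R_k$ for the value of $R$ at $|X|=k$, and put
$$\nu_k=\frac1{R_k}\prod_{i<k}\frac{(N-1-i)(q_I+rd_i)}{R_i},\qquad \eta_k=\sum_{i\le k}\frac{d_i}{R_i}.$$
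Then $\langle1_{|X|=k}\rangle=\nu_k$, and differentiation in $x$ gives
$$\langle D\,1_{|X|=k}\rangle=\nu_k\eta_k. \tag{9}$$
So far we have not used (1).

**Best Response Function.** The Appendix proves the following for every concave rule. At each point of $J$ where $U_x=0$,
$$U_{xm}\le\gamma\,U_{xx}\quad\text{for all }m\ne n,\qquad \gamma=\tfrac78, \tag{10}$$
$$\sum_{m\ne n}U_{xm}\ge0\quad\text{if the other agents use a common strategy}. \tag{11}$$
For the all-or-nothing rule, (10) holds with $\gamma=1/2$.

Let $\beta(\vec y)$ be the best response to the strategies $\vec y\in[0,1]^{N-1}$ of the others, and let $B(r)=\beta(r,\dots,r)$. The function $\beta$ is symmetric. It is Lipschitz because $U$ is smooth and $U_{xx}$ is bounded away from zero on $J$. It has two further properties:

(i) If $\vec y\le\vec y\,'$ componentwise, then $\beta(\vec y)-\beta(\vec y\,')\le\gamma\sum_j(y_j'-y_j)$.

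(ii) $B$ is decreasing.

Indeed, where $0<\beta<1$, the implicit function theorem gives $\partial_m\beta=-U_{xm}/U_{xx}$. Along a segment, the derivative of $\beta$ vanishes almost everywhere on the set where $\beta\in\{0,1\}$. Integrating (10) and (11) along segments gives (i) and (ii).

Write $\beta_n$ for the best response of agent $n$ at $\vec r\in J$. Up to order, the strategies faced by agents $n$ and $l$ differ in only one entry. Hence (i) implies
$$\beta_n-\beta_l\le\gamma(r_n-r_l)\qquad\text{whenever }r_n\ge r_l. \tag{12}$$

**Nash Equilibrium.** At an equilibrium, $\beta_n=r_n$ for all $n$, so (12) forces all strategies to be equal. By (ii) and continuity, $B$ has exactly one fixed point $r_{\rm Nash}$. Therefore *the game has a unique Nash equilibrium*, $\vec r_{\rm Nash}=(r_{\rm Nash},\dots,r_{\rm Nash})$. It is strict by (8).

If the others never search, then $D_t=-q_It$. Hence $B(1)=0$ and $r_{\rm Nash}<1$. Moreover, $r_{\rm Nash}>0$ exactly when $\langle D\rangle>0$ at $\vec r=\vec0$. In that case, $r_{\rm Nash}$ is the only root in $(0,1)$ of $\sum_k\nu_k\eta_k=0$ with $x=r$.

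At $\vec r=\vec 0$, the variable $|X_t|$ is binomial with parameters $N-1$ and $1-e^{-q_It}$. For the proportional rule, this gives
$$r_{\rm Nash}>0\iff (N-1)q_O>N(a+2q_I).$$
For the all-or-nothing rule, it gives the known condition $N(q_O-q_I)>a+q_O$ [4,5].

**Comparison of Fitness.** An agent with $x=0$ earns $w_I=q_I/(a+q_I)$ whatever the others do. Strictness therefore implies that the equilibrium fitness exceeds $w_I$ whenever $r_{\rm Nash}>0$. The resolution of Rogers' paradox in [4] thus holds for every concave rule.

## 4. Optimal Strategies of Agents

### 4.1. Best Response Dynamics

The continuous and discrete best response dynamics are
$$\frac{dr_n}{dt}=\beta_n-r_n, \tag{13}$$
$$r_n(t+1)=r_n(t)+\alpha\{\beta_n-r_n(t)\}. \tag{14}$$
We shall prove the following statement.

**Main result.** *For every concave rule, every $N\ge2$, all $q_I,q_C$ and every initial point in $J$,*
$$\max_n|r_n(t)-r_{\rm Nash}|\le\begin{cases}(N-1)\,e^{-t/8}&\text{for (13)},\\[2pt] (N-1)(1-\alpha/8)^t&\text{for (14) with }0<\alpha\le1/N.\end{cases} \tag{15}$$

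Let $r_+$ and $r_-$ be the largest and smallest strategies. Put $s=r_+-r_-$ and $\varepsilon=\max_n|r_n-r_{\rm Nash}|$. Our Lyapunov function is
$$V=\max\{\varepsilon,\,(N-1)s\}\le N-1.$$
Comparing the strategies of the others with the two constant profiles $r_\pm$, we obtain from (i)
$$B(r_-)-\gamma\sum_{j\ne n}(r_j-r_-)\le\beta_n\le B(r_+)+\gamma\sum_{j\ne n}(r_+-r_j). \tag{16}$$
Let a prime denote the value after one step of (14), and put $\tau=1-\alpha(1-\gamma)$.

First, we estimate the spread $s$. If $r_n\ge r_l$, then (12) gives $r_n'-r_l'\le\tau s$. If $r_n<r_l$, then (16) and (ii) give
$$\beta_n-\beta_l\le\gamma\{(N-1)s+r_n-r_l\}\le\gamma(N-1)s.$$
In this case, $r_n'-r_l'\le\alpha\gamma(N-1)s\le\gamma s\le\tau s$. Hence $s'\le\tau s$.

Next, we estimate $\varepsilon$. The function $\Phi(r)=(1-\alpha)r+\alpha B(r)$ fixes $r_{\rm Nash}$. By (i), (ii) and $\alpha\le1/N$, its difference quotients lie in $[0,1-\alpha]$. By (16),
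$$\Phi(r_-)-\alpha\gamma(N-1)s\le r_n'\le\Phi(r_+)+\alpha\gamma(N-1)s.$$
Consequently,
$$\varepsilon'\le(1-\alpha)\varepsilon+\alpha\gamma(N-1)s\le\tau V.$$
Thus $V'\le\tau V$, which proves the second line of (15).

Finally, (14) is the Euler scheme for the Lipschitz system (13), and its iterates remain in $J$. Taking $\alpha=t/M$, applying $M$ steps and letting $M\to\infty$, we find
$$V(\vec r(t))\le e^{-(1-\gamma)t}V(\vec r(0)).$$
This completes the proof of (15). For the all-or-nothing rule, $\gamma=1/2$ recovers the decay rate $e^{-t/2}$ of [5].

The sufficient condition on the learning rate given in [5] is $\alpha\le2/[4+N\{N+2+(N+3)^2\}]$. Our condition $\alpha\le1/N$ cannot be improved by more than a factor of four. To see this, take the all-or-nothing rule just above the threshold $N(q_O-q_I)=a+q_O$. The equilibrium is then interior and close to $\vec0$ [5]. By (A10), $U_{xm}/U_{xx}$ is close to $1/2$, so the linearization of (14) has an eigenvalue close to $1-\alpha(N+1)/2$. Any $\alpha>4/(N+1)$ therefore makes the equilibrium unstable for some parameters.

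### 4.2. Derivative Best Response Dynamics

Agents may instead follow the gradient, $dr_n/dt=\partial w_n/\partial r_n$. If $r_{\rm Nash}>0$, the Jacobian at the equilibrium has eigenvalues $-a(U_{xx}-U_{xm})$ and $-a\{U_{xx}+(N-1)U_{xm}\}$. Both are negative by (10) and (11). The equilibrium is therefore asymptotically stable for every concave rule.

For the all-or-nothing rule with $q_O>q_I$, global convergence was supported numerically in [5]. We note that it follows from the potential construction of Huang [9] and Dubey, Haimanko and Zapechelnyuk [10].

We recall the setting from [5, section 4.2]. Here $w_n=w(r_n,\bar r_n)$, where $\bar r_n$ is the mean of the other strategies. There is an interval $[r_*,r^*]$ on which the maximizer $\bar\beta(\bar r)$ of $w(\cdot,\bar r)$ decreases continuously and strictly from 1 to 0. For $\bar r$ in this interval, $\partial w/\partial r$ has the sign of $\bar\beta(\bar r)-r$. With $[\,\cdot\,]$ denoting truncation to this interval, the dynamics is
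$$\frac{dr_n}{dt}=\frac{\partial w}{\partial r}(r_n,[\bar r_n]). \tag{17}$$
It leaves $J$ invariant. Since $\beta_n=\bar\beta([\bar r_n])$, its only rest point is $\vec r_{\rm Nash}$.

Let $\varphi:[0,1]\to[r_*,r^*]$ be the inverse of $\bar\beta$, and put
$$W=\sum_n\int_0^{r_n}\varphi(y)\,dy-\frac1{N-1}\sum_{n<l}r_nr_l.$$
The velocity $dr_n/dt$ has the sign of $\varphi(r_n)-[\bar r_n]$. If this is nonzero, it has the same sign as $\varphi(r_n)-\bar r_n=\partial W/\partial r_n$, because $\varphi(r_n)\in[r_*,r^*]$. Hence $dW/dt>0$ away from the rest point. By LaSalle's invariance principle, every solution of (17) converges to $\vec r_{\rm Nash}$.

### 4.3. Nonconcave Copying

Concavity requires $c_2\le2c_1$. We shall show that *if $N\ge3$, $c_1>0$ and*
$$c_2>\Big(2+\frac3{N-2}\Big)c_1, \tag{18}$$
*then the game has at least three Nash equilibria for suitable $q_I$ and $q_C$.*

Let all agents use $r$. By (9), as $q_I\to0$, the quantity $a^2\langle D\rangle/q_I$ tends to $\Gamma(r,a)-1$. Here $\Gamma$ is continuous, and
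$$\Gamma(r,a)=(N-1)a(1-r)\left\{\frac{c_1}{R_1^2}+\frac{(N-2)rc_1}{R_1R_2}\Big(\frac{c_1}{R_1}+\frac{c_2}{R_2}\Big)+O(r^2)\right\},$$
with $R_k=a+(N-k)rc_k$. Put $a_0=(N-1)c_1$. Then $\Gamma(0,a)=a_0/a$, and
$$\Gamma(r,a_0)=1+\left\{\frac{N-2}{N-1}\Big(1+\frac{c_2}{c_1}\Big)-3\right\}r+O(r^2).$$
The coefficient of $r$ is positive by (18). We can therefore choose $r_0\in(0,1)$, and then $a$ slightly above $a_0$, such that $\Gamma(0,a)<1<\Gamma(r_0,a)$.

For small $q_I$, the derivative $\partial w_n/\partial r_n=a\langle D\rangle$ is then negative at $r=0$ and positive at $r=r_0$. It is always negative at $r=1$, so it has two zeros in $(0,1)$. By (8), both zeros and $r=0$ are equilibria.

For the power law (2) with $\theta>1$, condition (18) holds for all $N>2+3/(2^\theta-2)$. Thus *a power law with $\theta\ge0$ has a unique, globally attracting equilibrium for all $N$ and all parameters if and only if $\theta\le1$.*

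## 5. Concluding Remarks

We have shown that diminishing returns in copying suffice for a unique Nash equilibrium and for exponential convergence of the best response dynamics. In particular, both conclusions hold for the proportional model proposed in [5].

Three questions remain. First, the best universal constant in (10) lies between $1/2$ and $7/8$, and we have not determined it. Second, for a general concave rule, we have not proved global convergence with unequal speeds or for the gradient dynamics. Third, we have not extended the Pareto-type dynamics of [5] to general rules.

## References

[1] A. R. Rogers, Does biology constrain culture?, American Anthropologist 90 (1988) 819.

[2] L. Rendell et al., Why copy others? Insights from the social learning strategies tournament, Science 328 (2010) 208.

[3] S. Mori, K. Nakayama, M. Hisakado, Phase transition of social learning collectives and the echo chamber, Physical Review E 94 (2016) 052301.

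[4] K. Nakayama, M. Hisakado, S. Mori, Nash equilibrium of social-learning agents in a restless multiarmed bandit game, Scientific Reports 7 (2017) 1937.

[5] K. Nakayama, R. Nakamura, M. Hisakado, S. Mori, Optimal learning dynamics of multi agents in restless multiarmed bandit game, arXiv:2001.06244 (2020).

[6] A. Ghosh, Continuous best-response dynamics in concave games, arXiv:2612.39751 (2026).

[7] A. Hefti, Equilibria in symmetric games: theory and applications, Theoretical Economics 12 (2017) 979.

[8] T. M. Liggett, Conditional association and spin systems, arXiv:math/0507392 (2005).

[9] Z. Huang, Fictitious play in games with a continuum of strategies, Ph.D. thesis, State University of New York at Stony Brook, 2002.

[10] P. Dubey, O. Haimanko, A. Zapechelnyuk, Strategic complements and substitutes, and potential games, Games and Economic Behavior 54 (2006) 77.

## Appendix. Mixed Derivatives of the Fitness Function

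We prove (10) and (11). Monotonicity of a function of $X$ refers to set inclusion. Write
$$\mathcal L=\mathcal A+d\,\mathcal S,\qquad \mathcal A=a+q_I+q_I\sum_j\Delta_j,\qquad \mathcal S=x+\sum_jr_j\Delta_j.$$
The operators $\mathcal A$, $\mathcal S$ and $F\mapsto F^m$ commute with one another. Put $\delta_m=d^m-d$. This function is nonnegative, and it is decreasing by (1). We also use
$$\rho_m=\frac{u^m}u,\qquad \chi=G(du)=-\partial_xu,\qquad h=\frac\chi u,\qquad z=u-\mathcal S\chi,$$
$$f_m=\delta_m(\mathcal Su)^m,\qquad \psi_m=\delta_mz^m.$$

The product rule $\Delta_j(vF)=F\Delta_jv+v^j\Delta_jF$ gives
$$\mathcal L(vF)=F\,\mathcal Lv+\sum_j\lambda_jv^j\Delta_jF. \tag{A1}$$
Commutativity gives $\mathcal L(F^m)=(\mathcal LF)^m-\delta_m(\mathcal SF)^m$. In particular,
$$\mathcal L(u^m)=1-f_m,\qquad \mathcal L(\chi^m)=d\,u^m+\psi_m. \tag{A2}$$

**Comparison Principle.** Suppose that
$$\kappa F+\sum_j\ell_j\Delta_jF=\phi,\qquad \ell_j\ge0,\quad\phi\ge0,\quad \kappa+\sum_{j\notin X}\ell_j=R, \tag{A3}$$
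where $\kappa$ may be negative. Since the system is triangular with positive diagonal, $F\ge0$.

Let $Y=X\cup i$ with $i\notin X$. Assume that $\kappa(X)\le\kappa(Y)$, $\ell_j(X)\le\ell_j(Y)$ and $\phi(X)\ge\phi(Y)$. Assume also that $F$ is decreasing on the sets strictly containing $X$. Then
$$\begin{aligned}\phi(X)\ge\phi(Y)&\ge\kappa(X)F(Y)+\sum_{j\notin X}\ell_j(X)\{F(Y)-F(Y\cup j)\}\\&\ge\kappa(X)F(Y)+\sum_{j\notin X}\ell_j(X)\{F(Y)-F(X\cup j)\}.\end{aligned}$$
Subtracting (A3) at $X$ gives $0\ge R(X)\{F(Y)-F(X)\}$, that is, $F(X)\ge F(Y)$. By downward induction on $|X|$, the function $F$ is decreasing whenever $\kappa$ and the $\ell_j$ are increasing and $\phi$ is decreasing.

**The Function $u$ Is Decreasing.** Apply the principle to $\mathcal Lu=1$. It follows that $\mathcal Su\ge0$ and $(\mathcal A-q_I\mathcal S)u\ge0$. Since $(\mathcal A-q_I\mathcal S)u+c\,\mathcal Su=1$, we have $c\,\mathcal Su\le1$. Concavity and $c_0=0$ give $c_{k+1}-c_k\le c_{k+1}/(k+1)$. Hence
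$$0\le f_m(X)\le\frac1{|X|+1}. \tag{A4}$$

**The Functions $\rho_m$ Are Increasing.** This says that $u$ is log-supermodular. Liggett [8, section 5] proved the corresponding fact for the semigroup of a spin system with increasing submodular birth rates. We give a direct proof for $u$.

Let $F=1/\rho_m-1$, so that $u^mF=\Delta_mu$. By (A1) and (A2), $F$ satisfies (A3) with
$$\kappa=\frac{1-f_m}{u^m},\qquad \ell_j=\lambda_j\rho_j^m,\qquad \phi=\frac{f_m}{u^m}=\delta_m\Big\{x+\sum_jr_j(1-\rho_j^m)\Big\}.$$
Assume inductively that all the $\rho_j$ are increasing on the sets strictly containing $X$, and let $Y=X\cup i$. If $m\in Y$, then $\rho_m(Y)=1\ge\rho_m(X)$. Otherwise, the hypothesis gives $\rho_j^m(X)\le\rho_j^m(Y)$ for all $j$. From $X$ to $Y$, therefore, $\ell_j$ increases, while $\phi$ and $f_m=u^m\phi$ decrease. By (A4), $\kappa$ increases. The comparison principle yields $F(X)\ge F(Y)$, which completes the induction.

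**The Function $z$ Is Nonnegative and Decreasing.** Commutativity gives $\mathcal S\mathcal L=(\mathcal A+\mathcal Sd)\mathcal S$. Since $\mathcal L\chi=du$, we obtain
$$(\mathcal A+\mathcal Sd)z=\mathcal Au+\mathcal S(du)-\mathcal S\mathcal L\chi=\mathcal Au.$$
By the product rule, this is (A3) with
$$\kappa=a+\lambda_n-\sum_jr_j\delta_j,\qquad \ell_j=q_I+r_jd^j,\qquad \phi=u\Big\{a+q_I+q_I\sum_j(1-\rho_j)\Big\}.$$
Here $\kappa$ and $\ell_j$ are increasing, and $\phi$ is positive and decreasing. The claim follows. In particular, each $\psi_m$ is nonnegative and decreasing.

**The Function $h$ Is Increasing.** Dividing $\mathcal Lu=1$ and $\mathcal L\chi=du$ by $u$, we have
$$R=\frac1u+\sum_{j\notin X}\lambda_j\rho_j,\qquad Rh=d+\sum_{j\notin X}\lambda_j\rho_jh^j. \tag{A5}$$
Assume that $h$ is increasing on the sets strictly containing $X$, and let $Y=X\cup i$ with $i\notin X$. It suffices to prove
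$$R(X)h(Y)\ge d(X)+\sum_{j\notin X}\lambda_j(X)\rho_j(X)h(Y\cup j), \tag{A6}$$
because the right-hand side is at least $R(X)h(X)$.

First, suppose $h(Y)\ge0$. By (A2), $\mathcal L(\chi^i)\ge d\,u^i$. Evaluating at $X$ and dividing by $u(Y)$ gives (A6) with $\rho_j(Y)$ in place of $\rho_j(X)$. Since $\rho_j(Y)\ge\rho_j(X)$ and $h(Y\cup j)\ge h(Y)\ge0$, (A6) follows.

Next, suppose $h(Y)<0$. Using $u(X)\ge u(Y)$ and (A5) at $Y$, we obtain
$$\begin{aligned}\frac{h(Y)}{u(X)}\ge\frac{h(Y)}{u(Y)}&=d(Y)+\sum_{j\notin Y}\lambda_j(Y)\rho_j(Y)\{h(Y\cup j)-h(Y)\}\\&\ge d(X)+\sum_{j\notin X}\lambda_j(X)\rho_j(X)\{h(Y\cup j)-h(Y)\}.\end{aligned}$$
By the first identity of (A5) at $X$, this is again (A6).

**Two Expressions for $U_{xm}$.** Since $\partial G/\partial r_m=-Gd\Delta_mG$, we have
$$U_{xm}=(Gd\Delta_m\chi)(\emptyset)+(GdGd\Delta_mu)(\emptyset).$$
By (A2), $\Delta_mu=Gf_m$ and $\Delta_m\chi=GdGf_m-G\psi_m$. Substituting either $\chi-\chi^m$ or the latter expression for $\Delta_m\chi$, and using (7), we obtain
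$$U_{xm}=\tfrac12\langle D^2\rangle+\tfrac12\langle D^2f_m\rangle-(Gd\chi^m)(\emptyset), \tag{A7}$$
$$U_{xm}=\langle D^2f_m\rangle-\langle D\psi_m\rangle. \tag{A8}$$

**Proof of (10).** Suppose $U_x=0$. Then $h(\emptyset)=0$, so $h\ge0$ and $\chi\ge0$ everywhere. The function $g=\chi^m/u=\rho_mh^m$ is therefore nonnegative and increasing. By (A1),
$$\mathcal L(\chi g)=d\chi^m+\sum_j\lambda_j\chi^j\Delta_jg\le d\chi^m.$$
Applying $G$ gives $Gd\chi^m\ge\chi g\ge0$, so the last term of (A7) can be discarded.

It remains to bound $\langle D^2f_m\rangle$. Put $R_0=R(\emptyset)$ and $K(x)=\sum_j\lambda_j(0)u(\{j\})$. Then $R_0U=1+K$ and $\partial_xR_0=-q_I$. Differentiating in $x$ at a point where $U_x=0$ gives
$$K'=-\frac{q_I(1+K)}{R_0},\qquad U_{xx}=\frac{K''}{R_0}. \tag{A9}$$
By the Feynman–Kac formula, $K$ is a positive mixture of exponentials in $x$. The Cauchy–Schwarz inequality gives $KK''\ge(K')^2>0$. Hence
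$$\langle D^2\rangle\ge\frac{q_I^2(1+K)^2}{KR_0^3}\ge\frac{4q_I^2}{R_0^3}=2\langle D^21_{X=\emptyset}\rangle.$$
Together with (A4), this yields
$$\langle D^2f_m\rangle\le\tfrac12\langle D^2\rangle+\tfrac12\langle D^21_{X=\emptyset}\rangle\le\tfrac34\langle D^2\rangle.$$
Substitution into (A7) gives $U_{xm}\le\frac78U_{xx}$.

**Proof of (11).** Suppose in addition that the other agents use a common strategy. By symmetry, $\sum_m\psi_m$ is a function $\Psi_k$ of $k=|X|$, and it is decreasing.

Since $d_0<0$ and $d_k$ is increasing, the sequence $\eta_k$ starts negative and stays nonnegative once it becomes nonnegative. By (9), $\sum_k\nu_k\eta_k=\langle D\rangle=0$, and $\nu_0>0$. There is therefore a first index $k_0$ with $\eta_{k_0}\ge0$. Thus
$$\sum_m\langle D\psi_m\rangle=\sum_k\nu_k\eta_k(\Psi_k-\Psi_{k_0})\le0.$$
Since $f_m\ge0$, summing (A8) over $m$ proves (11).

**The All-or-Nothing Rule.** In this case,
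$$K=\frac{\mu}{a+q_I+x(q_O-q_I)},\qquad R_0=a+q_I(1-x)+\mu,\qquad \mu=q_I\sum_j(1-r_j).$$
Hence $KK''=2(K')^2$. At a point where $U_x=0$, we use (A9) and differentiate $R_0U=1+K$ in $r_m$ and $x$ to find
$$U_{xx}=\frac{2q_I^2(1+K)^2}{KR_0^3},\qquad U_{xm}=\frac{q_I^2}{R_0^3}\Big(1+K+\frac{R_0}\mu\Big).$$
Consequently,
$$\tfrac12U_{xx}-U_{xm}=\frac{q_I^2q_O\,x}{\mu R_0^3}\ge0. \tag{A10}$$
Thus (10) holds with $\gamma=1/2$, with equality at $x=0$.
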